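# ON THE CRITICAL SAMPLING RATE FOR UNIQUENESS IN LAW OF ELLIPTIC STOCHASTIC EQUATIONS WITH HÖLDER MEMORY

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** This paper concerns the stochastic differential equation with memory

$$dX(t)=\beta(t,X)\,dB(t)+\alpha(t,X)\,dt,\qquad X(0)=x,\quad 0\le t\le1,\tag{1.1}$$

where $B$ is an $n$-dimensional Brownian motion. Such an equation arises whenever a control is chosen as a function $v(t,X)$ of the observed path. Nisio [10] solved the controlled equation for each open loop control, under a Lipschitz condition with respect to a measure $dM$ on the past. She also proved that every measurable feedback $v$ determines a single law, provided that the control enters only through a drift removable by a transformation of measure. When $v$ enters $\beta$, she left the solvability undecided [10, § 6].

We ask how many observations of the path $\beta$ may use. Let $\alpha$ be bounded and measurable. Let $\beta$ be bounded, uniformly elliptic, and Hölder continuous in the path with some positive exponent, however small. Suppose that at each time $t$ the values of the path at $N$ times, which may depend on $t$, determine $\beta$ up to an error of order

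$$e(N)=N^{-1/2}(\log(N+1))^{-p}.\tag{1.2}$$

We shall prove that **these assumptions guarantee uniqueness in law if and only if $p>3/2$.** Existence and uniqueness for $p>3/2$ are proved in §§ 2–4, in every dimension. In § 5 we construct a scalar coefficient with $p=3/2$, arbitrarily close to $1$, for which (1.1) has two laws.

In § 6 we replace Nisio's Lipschitz condition by a Hölder condition of order $\theta$, still for bounded and uniformly elliptic $\beta$. Uniqueness holds if $\theta$ exceeds the upper box dimension $D$ of the support of $M$. If $M$ is Ahlfors regular of dimension $D\in(0,1)$ and its support contains the delay $0$, uniqueness can fail for every $\theta<D/(1+D)$. We do not determine the critical exponent between these two bounds.

For Markovian elliptic coefficients, continuity suffices for uniqueness (Stroock and Varadhan [12]). Frikha and Li [6] treat Hölder dependence on particular functionals, such as the running maximum. For general memory the closest result is that of Kulik and Scheutzow [8], who prove uniqueness for elliptic delay equations when the Hölder exponent exceeds $1/2$. Their theorem needs no sampling condition, while ours allows every positive exponent. We know of no earlier criterion for (1.1) in terms of $e(N)$.

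For chains with infinite memory in discrete time, square summability of the variations gives uniqueness (Johansson and Öberg [7]), and the power $2$ cannot be increased [1]. The sequence (1.2) is square summable as soon as $p>1/2$, so that criterion fails for (1.1).

Several earlier ideas enter the proofs. The uniqueness argument was suggested by the bounds on information flow in noisy networks of Evans and Schulman [3] and Polyanskiy and Wu [11]. We freeze the coefficient shortly before the terminal time, as in [5]. The example of § 5 combines the mixtures of majorities of Bramson and Kalikow [2], the random layered graphs of [9], and a perturbation on many scales in the spirit of Fabes and Kenig [4].

Our notation is as follows. $C_n$ is the space of continuous $f:[0,1]\to R^n$ with $f(0)=x$, with the supremum distance, and $f^s=f(\cdot\wedge s)$. All coefficients are Borel and non-anticipative, that is, $\beta(t,f)=\beta(t,f^t)$. We put $a=\beta\beta^*$. We write $g_A$ for the centered Gaussian density with covariance $A$, $G_A$ for convolution with $g_A$, and $H:\nabla^2=\sum H_{kl}\partial_k\partial_l$.

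Solutions are weak solutions. A *law for $a$* is a law on $C_n$ under which $X$ is a martingale with bracket $\int a(t,X)dt$. These are the laws of the solutions of (1.1) with $\alpha=0$. We use the following standard fact, cf. [12, § 6.1].

(∗) Let $a$ be bounded and continuous in $f$. Let $X_m$ be continuous martingales starting at $x$, whose brackets have densities uniformly within $o(1)$ of $a(t,X_m)$. Then their laws are tight, and every limit point is a law for $a$. In particular, by Euler approximation, a law for $a$ exists.

**§ 2. Existence and uniqueness of the law.** We consider three assumptions.

(H 1) $\lambda I\le a(t,f)\le\lambda^{-1}I$ for some $\lambda>0$.

(H 2) There are Borel functions $r_i(t)\in[0,t]$, constants $L$ and $\theta\in(0,1]$, and a sequence $e(N)\downarrow0$ such that, for all $t,N,f,g$,

$$|\beta(t,f)-\beta(t,g)|\le L\Big(\max_{i\le N}|f(r_i(t))-g(r_i(t))|^\theta+e(N)\Big).$$

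(H 3) $\displaystyle\sum_{j\ge0}\Big(\sum_{i\ge j}2^{i/2}e(2^i)\Big)^2<\infty.$

The sequence (1.2) satisfies (H 3) exactly when $p>3/2$.

Condition (H 2) is equivalent to two properties, both uniform in $t$: the function $\beta(t,\cdot)$ is $\theta$-Hölder, and it varies by $O(e(N))$ among paths which agree at $r_1(t),\dots,r_N(t)$. To deduce (H 2) from these, add to $f$ the polygonal interpolation of $g-f$ at those times and at $0$.

For $0<\eta<1/2$, put $\mathcal H_R=\{f:|f(s)-f(s')|\le R|s-s'|^\eta\text{ for all }s,s'\}$. We say that (H 2) holds *locally* if, for some such $\eta$ and every $R$, it holds for $f,g\in\mathcal H_R$, with only $L$ depending on $R$.

**THEOREM 1.** *Assume (H 1), (H 2) locally, and (H 3). Then, for every bounded $\alpha$, equation (1.1) has a solution and its law is unique.*

Placing $t$ at the head of the list of sampling times, we obtain a statement about closed loop equations.

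**COROLLARY.** *Let $\Gamma$ be a compact control region. Let $\sigma(y,u)$ be Lipschitz on $R^n\times\Gamma$, with $\lambda I\le\sigma\sigma^*\le\lambda^{-1}I$, and let $\alpha$ be bounded. If a $\Gamma$-valued feedback $v$ satisfies (H 2) with the rate (1.2) and $p>3/2$, then*

$$dX(t)=\sigma(X(t),v(t,X))\,dB(t)+\alpha(t,X,v(t,X))\,dt,\qquad X(0)=x,$$

*has a solution and its law is unique.*

By Girsanov's theorem we may take $\alpha=0$. The first lemma makes the bounds on $a$ uniform over all paths.

**LEMMA 1.** *It suffices to prove uniqueness when (H 1) and (H 3) hold, $a$ is continuous in $f$, and there are $L,\kappa>0$ and sets $\Pi_N(t)\subset[0,t]$ of at most $2N$ points such that*

$$|a(t,f)-a(t,g)|\le L(t-s)^\kappa\quad\text{if }f^s=g^s,\ s\le t,\tag{2.1}$$

$$|a(t,f)-a(t,g)|\le Le(N)\quad\text{if }f=g\text{ on }\Pi_N(t).\tag{2.2}$$

*Proof.* Replacing $e(N)$ by $\max(e(N),1/N)$ preserves (H 3). Let $\Pi_N(t)$ consist of $r_1(t),\dots,r_N(t)$ and the points $t(1-2^{-i})$, $0\le i<N$. Put $\kappa=\theta\eta$ and

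$$d_t(f,g)=\inf_{N,s}\Big\{e(N)+(t-s)^\kappa+\max_{r\in\Pi_N(t),\,r\le s}|f(r)-g(r)|^\theta\Big\},$$

where $s\in[0,t]$ runs over the rational multiples of $t$. This is a pseudometric: for the triangle inequality, take the smaller $N$ and the smaller $s$. Also $d_t(f,g)\le\|f^t-g^t\|_\infty^\theta$.

Given $N$ and $s$, let $r^*$ be the largest point $t(1-2^{-i})\le s$ with $i<N$. Then $t-r^*\le2(t-s)+2^{1-N}$. For $f,g\in\mathcal H_R$ and $s<r\le t$,

$$|f(r)-g(r)|\le|f(r^*)-g(r^*)|+2R(t-r^*)^\eta .$$

So (H 2) gives $|a(t,f)-a(t,g)|\le L_R\,d_t(f,g)$ on $\mathcal H_R$.

Extend each entry of $a$ by the formula $\inf_g\{a_{kl}(t,g)+L_Rd_t(f,g)\}$, where $g$ runs over a countable dense subset of $\mathcal H_R$. Then project the resulting matrix onto the convex set in (H 1). We obtain a coefficient $a_R$ with all the properties in the lemma, and $a_R(t,f)=a(t,f)$ when $f^t\in\mathcal H_R$. Suppose that it has a unique law $P_R$.

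Let $X$ be a continuous martingale from $x$ whose bracket density is at most $\lambda^{-1}I$, and equals $a(t,X)$ as long as $X^t\in\mathcal H_R$. Let $X_m$ follow $X$ until this inclusion ends. Afterwards let it solve the equation for $a_R$ with the path argument stopped at $(t-1/m)^+$. By (2.1) and (∗), the law of $X_m$ tends weakly to $P_R$. Hence the total variation distance between the law of $X$ and $P_R$ is at most $P(X\notin\mathcal H_R)$. By Kolmogorov's criterion, this tends to $0$ as $R\to\infty$, uniformly in $X$.

Applied to a law for $a$, this proves uniqueness. Applied to $P_{R'}$ with $R'>R$, it shows that $P_R$ converges in total variation. The limit solves the martingale problem for $a$, since $P_R(\mathcal H_R)\to1$. ∎

**§ 3. Gaussian estimates.** In §§ 3–4, $a$ is as in Lemma 1. Let $P_+$ and $P_-$ be laws for $a$ which agree up to time $t_0$. We shall show that they agree up to $(t_0+T)\wedge1$, where $T\in(0,1]$ does not depend on $t_0$. All times below lie in this interval. Constants $C$ depend only on $n,\lambda,L,\kappa$.

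Choose a fair sign $\Theta$, and give $X$ the conditional law $P_\Theta$. In the filtration $\mathcal F_t=\sigma(\Theta,X^t)$, the process $X$ is a martingale with bracket $\int a(u,X)du$. Put

$$c(u)=a(u,X^{t_0}),\qquad A(s,\tau)=\int_s^\tau c(u)\,du,\qquad \varepsilon_j=L(2^{-j}T)^\kappa .$$

Fix $t<\tau$, and put $\ell_j^2=2^{-j}(\tau-t)$ and $s_j=\tau-\ell_j^2$. Let $a^0=c$, let $a^j(u)=a(u,X^{s_j})$ for $j\ge1$, and let $A_j(s)=\int_s^\tau a^j(u)du$.

For bounded continuous $\varphi$, apply Itô's formula to $G_{A_j(u)}\varphi(X(u))$ on $[s_j,s_{j+1}]$, and then replace $A_j$ by $A_{j+1}$. Summing over $j$ gives

$$E[\varphi(X(\tau))\mid\mathcal F_t]=G_{A(t,\tau)}\varphi(X(t))+\sum_{j\ge0}E[R_j\mid\mathcal F_t],\tag{3.1}$$

where, with $\Delta_j=A_{j+1}(s_{j+1})-A_j(s_{j+1})$,

$$\begin{aligned}R_j={}&\frac12\int_{s_j}^{s_{j+1}}(a(u,X)-a^j(u)):\nabla^2G_{A_j(u)}\varphi(X(u))\,du\\&+\frac12\int_0^1\Delta_j:\nabla^2G_{A_j(s_{j+1})+q\Delta_j}\varphi(X(s_{j+1}))\,dq .\end{aligned}$$

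By an *average* we mean an integral against a deterministic positive measure of mass at most $1$. Thus $R_j$ is an average of terms

$$\ell_j^2\,H:\nabla^2G_{A(u,\tau)+\ell_j^2H'}\,\varphi(X(u)),\qquad u\in[s_j,s_{j+1}].\tag{3.2}$$

The matrices $H$ and $H'$ are themselves averages of differences $a(w,X^s)-a(w,X^{s'})$. By (2.1), these differences are bounded by $\varepsilon_j$ in the case of $H$, and by $\varepsilon_0$ in the case of $H'$. The covariance in (3.2) lies between $\frac12\lambda\ell_j^2I$ and $\lambda^{-1}\ell_j^2I$.

**LEMMA 2.** *If $T$ is small, then for all $t<\tau$ and all Borel $\Phi\ge0$,*

$$G_{\frac23A(t,\tau)}\Phi(X(t))\le C\,E[\Phi(X(\tau))\mid\mathcal F_t].$$

This is an inequality between random measures, so $\Phi$ may also depend on $\omega$ in an $\mathcal F_t$-measurable way.

*Proof.* Fix $K$, and consider the continuous $\Phi$ with $0\le\Phi\le K$ and $\int\Phi\le1$. This class is stable under Gaussian convolution. Let $m<\infty$ be the supremum of $(\tau-t)^{n/2}\|E[\Phi(X(\tau))\mid\mathcal F_t]\|_\infty$ over the class and over $t<\tau$.

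For $\varphi=\Phi$, the term (3.2) is bounded in modulus by $C\varepsilon_jG_{2\ell_j^2I/\lambda}\Phi(X(u))$. For $j=0$ this is at most $C\varepsilon_0\ell_0^{-n}$. For $j\ge1$ we have $u-t\ge\ell_0^2/2$, so its conditional expectation is at most $C\varepsilon_jm\ell_0^{-n}$. Hence

$$\big|E[\Phi(X(\tau))\mid\mathcal F_t]-G_{A(t,\tau)}\Phi(X(t))\big|\le C\varepsilon_0(1+m)\ell_0^{-n}.$$

For small $T$ this gives $m\le C$, independently of $K$. The conditional law of $X(\tau)-X(t)$ therefore has a density within $C\varepsilon_0\ell_0^{-n}$ of $g_{A(t,\tau)}$. Given $\rho$, we can thus choose $T$ so small that, for all $t<\tau$,

$$\text{this density is at least }c_\rho(\tau-t)^{-n/2}\text{ on }\{|z|^2\le\rho(\tau-t)\},\quad c_\rho>0.\tag{3.3}$$

Now let $\Phi\ge0$ be bounded and continuous, and put $W(u)=(\tau-u)G_{\frac23A(u,\tau)}\Phi(X(u))$. For small $T$ we have $a(u,X)-\frac23c(u)\ge\frac\lambda6I$. Since $\nabla^2g_A(z)=(A^{-1}zz^*A^{-1}-A^{-1})g_A(z)$, the drift of $W$ is at least

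$$\int\Big(\frac{c_1|z|^2}{\tau-u}-c_2\Big)\,g_{\frac23A(u,\tau)}(z)\,\Phi(X(u)+z)\,dz,$$

where $c_1,c_2>0$ depend only on $n$ and $\lambda$. By (3.3) with $\rho=c_2/c_1$, this is at least $-C\,E[\Phi(X(\tau))\mid\mathcal F_u]$. Integrate from $t$ to $\tau$, condition on $\mathcal F_t$, and use $W(\tau)=0$. ∎

The next lemma says that the different scales in (3.1) are almost orthogonal.

**LEMMA 3.** *Let $T$ be small, and let $\varphi$ be a finite linear combination of functions in $C_b^\infty(R^n)$ with bounded $\mathcal F_t$-measurable coefficients. There are numbers $b_j$ with $\sum b_j^2\le C\|\varphi(X(\tau))\|_2^2$ such that*

$$\big\|\ell_j^{2k}\,\partial^{2k}G_{A(u,\tau)}\varphi(X(u))\big\|_2\le C^kk!\,b_j\tag{3.4}$$

*for $u\in[s_j,s_{j+1}]$ and every partial derivative $\partial^{2k}$ of order $2k\ge2$.*

*Proof.* Put $Z_j=E[\varphi(X(\tau))\mid\mathcal F_{s_j}]$, $\varphi_j=G_{A(s_j,\tau)}\varphi$, and

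$$b_j=\|\varphi_{j+2}(X(s_{j+2}))-Z_j\|_2 .$$

If $A$ is comparable to $\ell_j^2I$, Cauchy's estimate on a polydisc of radius $\ell_j\sqrt k$ gives

$$\ell_j^{2k}|\partial^{2k}g_A(z)|\le C^kk!\,g_A(z)\exp(z^*A^{-1}z/16).\tag{3.5}$$

Since $-1+\frac18+\frac34<0$, it follows that $\int|\ell_j^{2k}\partial^{2k}g_A|^2/g_{\frac23A}\le(C^kk!)^2$. Take $A=A(u,s_{j+2})$. Derivatives annihilate constants, so

$$\partial^{2k}G_{A(u,\tau)}\varphi=(\partial^{2k}g_A)*(\varphi_{j+2}-Z_j).$$

Schwarz's inequality and Lemma 2 on $[u,s_{j+2}]$ now prove (3.4).

Taylor's formula in the covariance expands (3.2) as

$$\sum_{k\ge0}\frac{\ell_j^{2k+2}}{2^kk!}(H:\nabla^2)(H':\nabla^2)^k\,G_{A(u,\tau)}\varphi(X(u)).\tag{3.6}$$

Indeed, by (3.5), the remainder after $k$ terms is uniformly $O((k+1)(C\varepsilon_0)^k)$. From (3.4) we get $\|R_j\|_2\le C\varepsilon_jb_j$.

Apply (3.1) with the initial time $s_{j+2}$ in place of $t$. Its dyadic times are $s_{j+2+i}$, and the function $G_{A(u,\tau)}\varphi$ in (3.6) is unchanged. The same estimate therefore gives

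$$b_j\le\|Z_{j+2}-Z_j\|_2+C\sum_{i\ge0}\varepsilon_i\,b_{j+2+i}.$$

As $\varphi$ is Lipschitz, $b_j=O(\ell_j)$, so $b$ is square summable. Orthogonality of martingale increments and Young's inequality yield

$$\|b\|_{\ell^2}\le\sqrt2\,\|\varphi(X(\tau))\|_2+C\varepsilon_0\|b\|_{\ell^2}.$$

For small $T$ the last term can be absorbed. ∎

**§ 4. Information in finitely many observations.** For a finite set $\Pi$ of times in $(t_0,(t_0+T)\wedge1]$, put

$$\mathcal G(\Pi)=\sigma(X^{t_0},\ X(s),\ s\in\Pi).$$

The following lemma shows that one observation made last is less informative than the best group of observations, counted per observation.

**LEMMA 4.** *The following holds for small $T$. Let $t=\max(\Pi\cup\{t_0\})<\tau$. Let $\zeta$ be bounded and $\mathcal F_t$-measurable, and suppose that*

$$\|E[\zeta\mid\mathcal G(\Pi\cup\Pi')]\|_2\le K|\Pi'|^{1/2}\tag{4.1}$$

*for every finite $\Pi'$, including the empty set. Then $\|E[\zeta\mid\mathcal G(\Pi\cup\{\tau\})]\|_2\le K/2$.*

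*Proof.* Call $F$ an *atom* if, for some $\Pi'$, it is $\mathcal G(\Pi')$-measurable and $|F|\le(1+|\Pi'|)^{-1/2}$. Let $\mathcal K$ be the closed convex hull of the atoms in $L^2$. Its elements are bounded by $1$, and it is stable under averages. A product of atoms is an atom, so $\mathcal K$ is also stable under products. By (4.1),

$$|E[\zeta F\psi]|\le K\|\psi\|_2\qquad\text{for }F\in\mathcal K,\ \psi\in L^2(\mathcal G(\Pi\cup\{u\})),\tag{4.2}$$

since this holds for atoms.

Let $F$ be an entry of $a(w,X^s)-a(w,X^{s'})$, and suppose that $|F|\le\varepsilon$. Replace both stopped paths by their polygonal interpolations on $\Pi_{2^i}(w)$, and truncate the result at $\pm\varepsilon$. This gives a function $F_i$ of at most $2^{i+2}$ values of $X$. By (2.2), $|F-F_i|\le C\min(\varepsilon,e(2^i))$. Writing $F=F_0+\sum(F_{i+1}-F_i)$, we see that $F\in\gamma(\varepsilon)\mathcal K$, where

$$\gamma(\varepsilon)=C\Big(\varepsilon+\sum_{i\ge0}2^{i/2}\min(\varepsilon,e(2^i))\Big).$$

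Put $\gamma_j=\gamma(\varepsilon_j)$. In (3.2), the entries of $H$ belong to $\gamma_j\mathcal K$, and those of $H'$ to $\gamma_0\mathcal K$. Splitting the sum at $i=\kappa j$ gives, for all $T\le1$,

$$\gamma_j\le C\Big(2^{-\kappa j/2}+\sum_{i\ge\kappa j}2^{i/2}e(2^i)\Big).$$

By (H 3) and dominated convergence, $\sum\gamma_j^2\to0$ as $T\to0$.

Take $\varphi$ as in Lemma 3, with $\mathcal G(\Pi)$-measurable coefficients. The first term on the right of (3.1) is $\mathcal G(\Pi)$-measurable, hence orthogonal to $\zeta$. The $k$-th term of (3.6) is $(2^kk!)^{-1}$ times a sum of $n^{2k+2}$ products $F\psi$. In each product $F\in\gamma_j\gamma_0^k\mathcal K$, while $\psi$ is $\mathcal G(\Pi\cup\{u\})$-measurable and $\|\psi\|_2\le C^{k+1}(k+1)!\,b_j$. By (4.2), for small $T$,

$$|E[\zeta\varphi(X(\tau))]|\le CK\sum_j\gamma_jb_j\sum_k(k+1)(C\gamma_0)^k\le CK\Big(\sum_j\gamma_j^2\Big)^{1/2}\|\varphi(X(\tau))\|_2 .$$

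Choose $T$ so that $C(\sum\gamma_j^2)^{1/2}\le1/2$. The lemma follows, because the variables $\varphi(X(\tau))$ are dense in $L^2(\mathcal G(\Pi\cup\{\tau\}))$. ∎

*Proof of Theorem 1.* Put $J(\Pi)=\|E[\Theta\mid\mathcal G(\Pi)]\|_2^2$. Then $0\le J\le1$ and $J(\emptyset)=0$. Fix $\delta>0$, and choose $\Pi^*$ at which $J(\Pi)-\delta|\Pi|$ is within $\delta/2$ of its supremum.

Suppose that $\Pi^*$ is not empty. Let $\tau$ be its last point, and put $\Pi=\Pi^*\setminus\{\tau\}$ and $\Delta=J(\Pi^*)-J(\Pi)$. Comparing $\Pi^*$ with $\Pi$ gives $\Delta\ge\delta/2$. Comparing it with $\Pi\cup\Pi'$, for non-empty $\Pi'$, gives

$$J(\Pi\cup\Pi')-J(\Pi)\le\Delta+\delta\big(|\Pi'|-\tfrac12\big)\le2\Delta|\Pi'|.$$

Thus $\zeta=\Theta-E[\Theta\mid\mathcal G(\Pi)]$ satisfies (4.1) with $K^2=2\Delta$. Lemma 4 gives $\Delta\le\Delta/2$, a contradiction.

So $\Pi^*$ is empty, and $J(\Pi)\le\delta(|\Pi|+\frac12)$ for every $\Pi$. Letting $\delta\to0$, we find $J=0$. Hence $P_+$ and $P_-$ agree up to $(t_0+T)\wedge1$. Finitely many steps cover $[0,1]$, and Lemma 1 gives the theorem. ∎

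**§ 5. An example at the critical rate.** In this section $n=1$, $x=0$ and $\alpha=0$. The constants $c,C>0$ are absolute.

**THEOREM 2.** *For every $\varepsilon>0$ there is a coefficient $\beta$ with $|\beta-1|\le\varepsilon$, satisfying (H 2) with some $\theta>0$ and*

$$e(N)=N^{-1/2}(\log(N+1))^{-3/2},$$

*such that $dX=\beta(t,X)dB$, $X(0)=0$, has two solutions with different laws.*

Thus the Corollary fails at $p=3/2$, already for $dX=U\,dB$ with $\Gamma=[1-\varepsilon,1+\varepsilon]$.

The construction amplifies a signal which vanishes as $t\to0$. A majority of $N$ observations amplifies it by $\sqrt N$, and majorities of about $\log N$ different sizes can be added. A further factor $\sqrt{\log N}$ comes from writing the signal into one observation on many scales. We begin with this last device.

Fix $m\ge1$ and put $u_l=1-4^{-l}$. For $|b|\le1/2$, let $Y^b$ be the continuous martingale on $[0,1]$ starting at $0$ whose bracket density is $1+b\cos(2^lY^b(u_l))$ on $[u_l,u_{l+1})$, $0\le l<m$, and $1$ on $[u_m,1]$.

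**LEMMA 5.** *There are a function $\chi_m:R\to[-1,1]$ with Lipschitz constant at most $2^m$, and a number $\nu_m\ge c\sqrt m$, such that*

$$|E\chi_m(Y^b(1))-\nu_mb|\le Cmb^2,\qquad|b|\le1/2.$$

*Proof.* The logarithmic derivative in $b$ of the density of $(Y^b(u_1),\dots,Y^b(u_m),Y^b(1))$ is

$$S_b=\frac12\sum_{l<m}\frac{w_l(\xi_l^2-1)}{1+bw_l}.$$

Here $w_l=\cos(2^lY^b(u_l))$, and $\xi_l$ is the normalized increment on $[u_l,u_{l+1}]$, which is standard normal given the past. Hence $ES_b^2+E|\partial_bS_b|\le Cm$. If $|\chi|\le1$, the second derivative of $b\mapsto E\chi(Y^b(1))$ is therefore bounded by $Cm$. Its first derivative at $0$ is $E[\chi(B(1))S_0]$, where $B=Y^0$.

Gaussian integration by parts gives, for real $z$,

$$E[\cos(zB(1))\,w_l(\xi_l^2-1)]=-\tfrac34z^24^{-l}e^{-z^24^{-l}/2}\,E[\cos(zB(u_l))\cos(2^lB(u_l))].$$

The last expectation is non-negative, and it is at least $1/2$ when $z=2^l$. So the function $h(y)=-m^{-1/2}\sum_{l<m}\cos(2^ly)$ satisfies

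$$E[h(B(1))S_0]\ge\tfrac3{16}e^{-1/2}\sqrt m\ge\sqrt m/10.$$

By the inequality for lacunary series [13, Ch. V, § 8], $\int_0^{2\pi}h^4\le C$. Since $B(1)$ modulo $2\pi$ has a bounded density, $Eh(B(1))^4\le C$. Let $\bar h$ be $h$ truncated at $\pm Q$. Then $\|(h-\bar h)(B(1))\|_2\le C/Q$. For a large absolute constant $Q\ge1$ we get $E[\bar h(B(1))S_0]\ge\sqrt m/20$. Take $\chi_m=(\bar h-E\bar h(B(1)))/(2Q)$. ∎

For odd $N$ and $y_1,\dots,y_N\in[-1,1]$, let $\mathrm{Maj}_N(y_1,\dots,y_N)$ be the expected sign of the sum of independent signs with means $y_i$. It is bounded by $1$ and affine in each variable. The function $\mu_N(y)=\mathrm{Maj}_N(y,\dots,y)$ is odd, and

$$\mu_N'(y)=N\binom{N-1}{(N-1)/2}2^{1-N}(1-y^2)^{(N-1)/2}.$$

Hence $\mu_N$ is increasing, and

$$\mu_N(y)\ge c\sqrt N\,y\qquad\text{for }0\le y\le N^{-1/2}.\tag{5.1}$$

*Proof of Theorem 2.* We shall choose a large integer $\Lambda$, and then a large integer $k_0$. Put $N_i=4^i-1$.

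*The coefficient.* For $k\ge k_0$, divide $[2^{-k-1},2^{-k})$ into $8^k$ intervals of equal length $h_k$, called the cells of generation $k$. For such a cell $I=[s,s+h_k)$, put

$$f_I(u)=h_k^{-1/2}(f(s+uh_k)-f(s)),\qquad y_I(f)=\chi_{\Lambda k}(f_I(1)).$$

Let $x_k(f)$ be the mean of $y_I(f)$ over generation $k$.

Attach to $I$ a list $I_1,\dots,I_{N_k}$ of cells of generation $k+1$, with repetitions allowed. The lists will be chosen below. Define

$$b_I(f)=\sum_{2k/3\le i\le k}2^{-i}i^{-3/2}\,\mathrm{Maj}_{N_i}\big(y_{I_1}(f),\dots,y_{I_{N_i}}(f)\big),$$

so that $|b_I|\le2^{1-2k/3}$. For $t=s+uh_k$ with $u\in[u_l,u_{l+1})$ and $l<\Lambda k$, put

$$\beta(t,f)=\big(1+b_I(f)\cos(2^lf_I(u_l))\big)^{1/2}.$$

At all other times put $\beta=1$. This coefficient is non-anticipative, and $|\beta-1|\le\varepsilon$ if $k_0$ is large.

*Verification of (H 2).* In generation $k$, the function $\beta(t,\cdot)$ has oscillation at most $C2^{-2k/3}$ and Lipschitz constant at most $2^{C\Lambda k}$. It is therefore $\theta$-Hölder uniformly in $t$, for some $\theta>0$ depending on $\Lambda$.

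As sampling times take $s$ and $s+u_lh_k$, then the endpoints of $I_1,I_2,\dots$, and then $0$ repeatedly. If two paths agree at the first $N\ge2$ of these times, their cosine factors agree, and so do all terms of $b_I$ with $2\cdot4^i\le N$. The two values of $\beta$ differ by at most

$$C\sum_{i\ge1,\ 2\cdot4^i>N}2^{-i}i^{-3/2}\le CN^{-1/2}(\log(N+1))^{-3/2}.$$

The case $N=1$ is trivial. So (H 2) holds, whatever the lists are.

*Two laws.* For $K>k_0$, define $\beta_K^\pm$ as follows. It equals $1$ before time $2^{-K-1}$. In generation $K$ it is given by the formula for $\beta$ with $b_I=\pm2^{-K}$. Afterwards it equals $\beta$. The corresponding equation is solved in finitely many steps; call its solution $X_K^\pm$. Note that $\beta_K^\pm\to\beta$ uniformly.

Choose all entries of all lists uniformly at random, independently of each other and of $B$. Consider $X_K^+$ and $k_0\le k<K$. Condition on the path up to time $2^{-k-1}$ and on the lists of generations greater than $k$. Each $y_I$ of generation $k$ is then a function of its own list and of the Brownian increments in $I$. These variables are therefore independent and identically distributed. Since $\mathrm{Maj}_N$ is affine in each variable, Lemma 5 shows that their mean is

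$$\nu_{\Lambda k}\sum_{2k/3\le i\le k}2^{-i}i^{-3/2}\mu_{N_i}(x_{k+1})+O(\Lambda k\,2^{-4k/3}).\tag{5.2}$$

If $x_{k+1}\ge2^{-k-1}$, then by (5.1) and monotonicity the main term is at least

$$c\sqrt{\Lambda k}\;2^{-k}\sum_{2k/3\le i\le k}i^{-3/2}\ \ge\ \frac c3\sqrt\Lambda\;2^{-k}.$$

Choose $\Lambda$ so that this is at least $3\cdot2^{-k}$. Choose $k_0\ge4$ so that the error in (5.2) is at most $2^{-k}$ for all $k\ge k_0$. The mean is then at least $2\cdot2^{-k}$. By Chebyshev's inequality, the conditional probability of $x_k<2^{-k}$ is at most $4^k/8^k=2^{-k}$.

For large $K$ the same bound holds in generation $K$, where the mean is $\nu_{\Lambda K}2^{-K}+O(\Lambda K4^{-K})$. Since $\mu_N$ is odd, the argument also applies to $X_K^-$ with the signs reversed.

For fixed lists put

$$q_K=P\big(x_{k_0}(X_K^+)<2^{-k_0}\big)+P\big(x_{k_0}(X_K^-)>-2^{-k_0}\big).$$

We have shown that the expectation of $q_K$ over the lists is at most $2\sum_{k\ge k_0}2^{-k}\le1/4$ for large $K$. By Fatou's lemma there is one choice of all the lists with $\liminf q_K<1/2$. Fix it.

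Take a subsequence realizing this lower limit, along which the laws of $X_K^\pm$ converge to laws $P_\pm$. By (∗), both are laws for $\beta^2$. The sets $\{x_{k_0}\ge2^{-k_0}\}$ and $\{x_{k_0}\le-2^{-k_0}\}$ are closed and disjoint. The first has $P_+$-measure greater than $1/2$, and the second has $P_-$-measure greater than $1/2$. Hence $P_+\ne P_-$. ∎

**§ 6. Equations with a delay measure.** Let $M$ be a finite measure on $[0,1]$, and put $f(u)=x$ for $u<0$. For $0<\theta\le1$ consider the condition

$$|\beta(t,f)-\beta(t,g)|\le L\Big(\int|f(t-r)-g(t-r)|^2\,dM(r)\Big)^{\theta/2}.\tag{6.1}$$

The case $\theta=1$ is Nisio's assumption (A.2) on $\beta$. We call $M$ *$D$-regular* if $M([r-h,r+h])$ is comparable to $h^D$ for all $r\in\operatorname{supp}M$ and $0<h\le1$.

**THEOREM 3.** (i) *Assume (H 1) and (6.1), and let $\alpha$ be bounded. If the upper box dimension of $\operatorname{supp}M$ is less than $\theta$, then (1.1) has a solution and its law is unique.*

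(ii) *Let $M$ be $D$-regular with $0<D<1$ and $0\in\operatorname{supp}M$. If $\theta<D/(1+D)$, there is a scalar $\beta$ with values in $[1,2]$, satisfying (6.1), for which $dX=\beta(t,X)dB$, $X(0)=0$, has two solutions with different laws.*

The ratio of the two bounds tends to $1$ as $D\to0$.

*Proof.* (i) Choose $D'$ strictly between the dimension and $\theta$. Select points $\rho_1,\rho_2,\dots$ of $\operatorname{supp}M$, each as far as possible from its predecessors. The first $N$ of them form a $CN^{-1/D'}$-net. With $r_i(t)=(t-\rho_i)^+$, condition (H 2) holds locally with $e(N)=N^{-\theta\eta/D'}$. For $\eta$ close to $1/2$ the exponent exceeds $1/2$, and Theorem 1 applies.

(ii) Put $\delta_k=2^{-k^2}$, $N_k=100^k\delta_{k+1}^{-2}$ and $h_k=c_02^{-k}N_k^{-1/D}$. If $c_0$ is small, regularity provides $2N_k$ intervals in $(0,2^{-k}]$, each of mass at least $ch_k^D$, with gaps at least $h_k$. Group them in consecutive pairs.

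For the $i$-th pair, take the difference of the two $M$-means of $f(t-\cdot)$. Dividing it by a suitable number, which is at least $\sqrt{h_k}$, we obtain

$$\xi_i(t,f)=\int_0^tw_i(t-u)\,df(u),\qquad\int w_i^2=1,$$

where the $w_i$ have disjoint supports in $[0,2^{-k}]$. Put $Y_k=(N_k^{-1}\sum_i\xi_i^2)^{1/2}$. Its Lipschitz constant in the norm of $L^2(M)$ is at most $C(N_kh_k^{1+D})^{-1/2}$.

Let $\psi$ be $0$ on $(-\infty,\frac14]$, $1$ on $[\frac12,\infty)$, and linear in between. Define

$$V_k=\delta_k\,\psi\big((Y_k-1)/\delta_{k+1}\big),\qquad\beta=1+\sup_{k\ge k_0}V_k .$$

The $\theta$-Hölder constant of $V_k$ is at most

$$C\delta_k(\delta_{k+1}^2N_kh_k^{1+D})^{-\theta/2}=\delta_k^{\,1-\theta(1+D)/D+o(1)}.$$

This is bounded in $k$, so (6.1) holds. The Lipschitz coefficients

$$\beta_K^-=1+\max_{k_0\le k<K}V_k,\qquad\beta_K^+=\max(\beta_K^-,1+\delta_K)$$

converge uniformly to $\beta$. Let $X_K^\pm$ be their strong solutions.

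For fixed $t$, the $\xi_i(t,B)$ are independent centered Gaussian variables of variance at most $1$. Gaussian concentration gives

$$P\big(Y_k(t,B)>1+\delta_{k+1}/8\big)\le\exp(-100^k/128).$$

Apply this on a grid of mesh $2^{-Ck^2}$ with $C$ large, and use the Hölder continuity of $B$ between grid points. We find that all $V_k(\cdot,B)$, $k\ge k_0$, vanish identically with probability tending to $1$ as $k_0\to\infty$. On this event $X_K^-=B$ and its bracket at time $1$ is $1$. That bracket is always at most $1+3\delta_{k_0}$. So $EX_K^-(1)^2\le1+\delta_{k_0}/2$ for large $k_0$.

For $X_K^+$, put

$$p_k=\sup_{t\ge2^{1-k}}P\big(\beta_K^+(t,X_K^+)<1+\delta_k\big),$$

so that $p_K=0$. Let $k<K$ and $t\ge2^{1-k}$. The function $u\mapsto N_k^{-1}\sum_iw_i(t-u)^2$ is a probability density on $[2^{-k},t]$. By orthogonality of martingale differences, $Y_k^2$ differs from the mean of $(\beta_K^+)^2$ under this density by a variable with second moment at most $C/N_k$. By Markov's inequality, that mean is at least $1+1.8\,\delta_{k+1}$ outside an event of probability $10p_{k+1}$. If moreover the difference is at most $\delta_{k+1}/2$, then $V_k=\delta_k$. Hence

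$$p_k\le10p_{k+1}+C\,100^{-k}.$$

It follows that $p_{k_0}\le C\,100^{-k_0}$, and so $EX_K^+(1)^2\ge1+\delta_{k_0}$ for large $k_0$.

Fourth moments are uniformly bounded, so both bounds on the second moment pass to weak limits. By (∗), the limit points are two different laws for $\beta^2$. ∎

## REFERENCES

[1] N. Berger, C. Hoffman and V. Sidoravicius, Non-uniqueness for specifications in $\ell^{2+\varepsilon}$, Ergodic Theory Dynam. Systems, 38 (2018).

[2] M. Bramson and S. Kalikow, Nonuniqueness in $g$-functions, Israel J. Math., 84 (1993).

[3] W. Evans and L. Schulman, Signal propagation and noisy circuits, IEEE Trans. Inform. Theory, 45 (1999).

[4] E. Fabes and C. Kenig, Examples of singular parabolic measures and singular transition probability densities, Duke Math. J., 48 (1981).

[5] N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, Bernoulli, 16 (2010).

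[6] N. Frikha and L. Li, Weak uniqueness and density estimates for SDEs with coefficients depending on some path-functionals, arXiv:1707.01295.

[7] A. Johansson and A. Öberg, Square summability of variations of $g$-functions and uniqueness of $g$-measures, Math. Res. Lett., 10 (2003).

[8] A. Kulik and M. Scheutzow, Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach, Ann. Probab., 48 (2020); arXiv:1808.06050.

[9] A. Makur, E. Mossel and Y. Polyanskiy, Broadcasting on random directed acyclic graphs, IEEE Trans. Inform. Theory, 66 (2020).

[10] M. Nisio, On stochastic optimal control laws, Nagoya Math. J., 52 (1973).

[11] Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in Convexity and Concentration, Springer, 2017.

[12] D. W. Stroock and S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.

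[13] A. Zygmund, Trigonometric Series, Vol. I, Cambridge Univ. Press, 1959.
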